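# SHARP A-PRIORI ESTIMATES FOR THE BURGERS EQUATION WITH DISTRIBUTED CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The growth of the state of the viscous Burgers equation is determined in terms of the $L^2$-norm $N$ of a control acting on the whole space-time domain. Homogeneous Dirichlet conditions on an interval are imposed. For zero initial state, the function $\exp(\sqrt{2/3}\,|y|^{3/2}/N)$ is shown to be integrable in space, uniformly in time and viscosity, and the constant $\sqrt{2/3}$ is optimal. For fixed data and $N\to\infty$, the largest maximum norm grows like $(N\log N)^{2/3}$ and the largest $H^1$-norm like $N\log N$. Both leading constants are computed. In the two usual parabolic state spaces the optimal orders are $N$ and $N^{4/3}$. The lower bounds are obtained from explicit examples.

*Key words and phrases.* Burgers equation, distributed control, a-priori estimates, Moser–Trudinger inequality, enstrophy growth, sharp constants.

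## 1. Introduction

This paper deals with the size of the states that a square integrable control can produce in the Burgers equation. Such estimates are the starting point of the analysis of optimal control problems for this equation, see [19, 20]. In their work on the SQP method, Tröltzsch and Volkwein bound the state in the spaces $W(0,T)$, $\mathcal W(0,T)$ and $C(\overline Q)$ by a quadratic function of the norm $N$ of the control [19, Theorem 2.2 and Corollary 2.4]. We determine how far these bounds can be improved. For controls acting on the whole domain the true orders are $N$, $N^{4/3}$ and $(N\log N)^{2/3}$, respectively. In $C([0,T];H^1_0)$ the order is $N\log N$, so that the linear estimate known from the heat equation fails by exactly one logarithm. In the last two cases we also find the leading constant.

Behind the logarithms stands an inequality of the type proved by Moser [15] for Sobolev functions. It holds for all viscosities with the same constant, and is thus an effect of the convection term.

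Sharp estimates for the Burgers equation have been studied from several sides. For the unforced equation, Lu and Doering [13] investigated how fast the enstrophy $\|y_x\|_{L^2}^2$ can grow. Its maximum is of the order of the power $3/2$ of its initial value. We refer to [3] for computations, to [17] for examples, to [2] for the proof and to [18] for a recent survey. For a fixed smooth force the enstrophy is at most of the order $1/\nu$, where $\nu$ is the viscosity [5]. In contrast, we obtain the order $\nu^{-1}\log^2\nu$ on the unit ball of $L^2$.

Closest to the present work are the estimates for the inhomogeneous equation in [8, 16, 9], see also [10]. There the convection term is shown to be coercive, which leads to $L^4$- and Besov bounds integrated over time. We are not aware of an earlier exponential integrability theorem for square integrable forces, or of earlier sharp bounds for the maximum and the enstrophy in this class. The exponential integrability in [7] is of a different kind, since it concerns moments of a randomly forced solution.

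For the upper bounds we follow the state that would be reached at a given time if the control were switched off earlier. The Hopf–Cole formula [11] yields a pointwise inequality for this function in which the viscosity does not appear. We test it with solutions of an inviscid equation, as in the dual formulation of optimal transport [4]. For the enstrophy we show in addition that, up to a negligible part, the state is not steeper than a viscous shock.

The remaining sections have the following content. The results are stated in section 2, and the predicted state is introduced in section 3. Section 4 treats exponential integrability and the maximum norm, and section 5 the enstrophy. The examples are constructed in section 6. Three proofs are deferred to the appendix.

## 2. State equation and main results

Let $\Omega=(0,1)$, $Q=(0,T)\times\Omega$, $H=L^2(\Omega)$ and $V=H_0^1(\Omega)$ with $\|\varphi\|_V=\|\varphi'\|_H$. As in [19] we use the spaces

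$$W(0,T)=L^2(0,T;V)\cap H^1(0,T;V'),\qquad \mathcal W(0,T)=L^2(0,T;H^2(\Omega)\cap V)\cap H^1(0,T;H).$$

The second one is embedded into $C([0,T];V)$ and $C(\overline Q)$. For $\nu>0$ and $u\in L^2(Q)$ consider

$$y_t-\nu y_{xx}+yy_x=u\ \text{ in }Q,\qquad y(t,0)=y(t,1)=0,\qquad y(0)=0. \tag{2.1}$$

It is well known that (2.1) has a unique solution $y\in\mathcal W(0,T)$, which depends continuously on $u$. For $N>0$ we put

$$B_N=\{u\in L^2(Q):\|u\|_{L^2(Q)}\le N\},\qquad \mathrm{Re}=\frac{N^{2/3}}{\nu},\qquad L=\log \mathrm{Re},\qquad \gamma=\sqrt{2/3}.$$

Asymptotic statements refer to the following limit.

**Assumption 1.** *The parameters $\nu,T,N$ vary such that $\mathrm{Re}\to\infty$ and $TN^{2/3}\ge T_0$ for a fixed $T_0>0$.*

This covers $N\to\infty$ with fixed $\nu,T$ as well as $\nu\to0$ with fixed $N,T$.

**Theorem 2.1.** *There is an absolute constant $C$ such that*

$$\int_\Omega\exp\Big(\frac{\gamma\,|y(t,x)|^{3/2}}{N}\Big)\,dx\le C \tag{2.2}$$

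*for all $\nu,T,N>0$, $u\in B_N$ and $t\in[0,T]$. If $\gamma$ is replaced by a larger number, then the supremum of the integral over $u\in B_N$ and $t\in[0,T]$ tends to infinity under Assumption 1.*

**Theorem 2.2.** *Under Assumption 1 we have*

$$\sup_{u\in B_N}\|y\|^3_{C(\overline Q)}=\Big(\frac32+o(1)\Big)N^2L^2, \tag{2.3}$$

$$\sup_{u\in B_N}\nu\,\|y\|^2_{C([0,T];V)}=\Big(\frac12+o(1)\Big)N^2L^2. \tag{2.4}$$

No logarithm occurs in the following norms, which are integrated over time.

**Theorem 2.3.** *For all $\nu,T,N>0$ and with an absolute constant $C$,*

$$\frac{N^2}{\pi^2}\le\sup_{u\in B_N}\Big(\|y_t\|^2_{L^2(0,T;V')}+\nu^2\|y\|^2_{L^2(0,T;V)}\Big)\le 9N^2, \tag{2.5}$$

$$\sup_{u\in B_N}\Big(\|y_t\|^2_{L^2(Q)}+\nu^2\|y_{xx}\|^2_{L^2(Q)}\Big)\le CN^2(1+\mathrm{Re}). \tag{2.6}$$

*Under Assumption 1 there is $c=c(T_0)>0$ such that $\sup_{u\in B_N}\nu^2\|y_{xx}\|^2_{L^2(Q)}\ge cN^2\mathrm{Re}$ for large $\mathrm{Re}$.*

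The next corollary transfers these results to the state equation of [19]. It is proved in Appendix C.

**Corollary 2.4.** *Fix $\nu,T>0$, $f\in L^2(Q)$ and $y_0\in V$. Let $y$ solve (2.1) with right-hand side $f+u$ and initial value $y_0$. Then, as $N\to\infty$,*

$$\sup_{u\in B_N}\|y\|_{C(\overline Q)}\sim\Big(\frac23\Big)^{1/3}(N\log N)^{2/3},\qquad \sup_{u\in B_N}\|y\|_{C([0,T];V)}\sim\frac13\sqrt{\frac2\nu}\;N\log N.$$

*The suprema of $\|y\|_{W(0,T)}$ and $\|y\|_{\mathcal W(0,T)}$ lie between positive multiples of $N$ and of $N^{4/3}$, respectively. For the right-hand side $f+bu$ with $0\ne b\in L^\infty(Q)$, the upper bounds hold with $\|b\|_{L^\infty(Q)}N$ in place of $N$.*

**Remark 2.5.** The intermediate estimates (B.8) and (B.9) of [19] assert linear growth in $L^\infty(0,T;V)$ and in $L^2(0,T;H^2(\Omega))$. By Theorems 2.2 and 2.3, neither holds with a constant independent of $u$. The quadratic estimate (B.6) derived from them is nevertheless true by Corollary 2.4. Hence this does not affect the convergence analysis of the SQP method.

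With $U=N^{2/3}$, the substitution $y(t,x)=U\tilde y(Ut,x)$, $u(t,x)=U^2\tilde u(Ut,x)$ replaces $(\nu,T,N)$ by $(1/\mathrm{Re},UT,1)$. The three theorems are invariant under it. Therefore we prove them for

$$N=1,\qquad L=\log(1/\nu),$$

so that Assumption 1 means $\nu\to0$ and $T\ge T_0$. We write $r_\pm=\max(\pm r,0)$. The symmetry $y(t,x)\mapsto-y(t,1-x)$ carries estimates for $y_+$ over to $y_-$.

## 3. The predicted state

By density it suffices to prove the upper bounds for $u\in C_c^\infty(Q)\cap B_1$. We extend $u$ and $y$ as odd, 2-periodic functions of $x$, and by zero to $t<0$. They are smooth and satisfy the Burgers equation on $\mathbb T=\mathbb R/2\mathbb Z$. The integral of $u^2$ over $(0,T)\times\mathbb T$ is at most 2.

The increasing part of the state is easily controlled.

**Lemma 3.1.** *For all $t$ we have $\nu\int_{\mathbb T}(y_x(t))_+^2\,dx\le1$.*

*Proof.* The function $v=y_x$ solves $v_t+yv_x+v^2=\nu v_{xx}+u_x$. Multiplication by $2v_+$ gives

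$$\frac d{dt}\int_{\mathbb T}v_+^2+\int_{\mathbb T}v_+^3=-2\nu\int_{\mathbb T}(v_+)_x^2-2\int_{\mathbb T}u\,(v_+)_x\le\frac1{2\nu}\int_{\mathbb T}u^2 .$$

Now integrate in time. □

Fix $t_0\in(0,T]$. We define

$$G_k(t,x)=\int_0^xu(t,z)^k\,dz\quad(k=1,2),\qquad \phi(t,x)=\int_0^xy(t,z)\,dz+\nu\int_0^ty_x(\tau,0)\,d\tau .$$

Then $\theta=e^{-\phi/(2\nu)}$ is even and periodic in $x$, and $\theta_t-\nu\theta_{xx}=-G_1\theta/(2\nu)$. For $s>0$ let $\sigma=\sqrt{2\nu s}$ and

$$\Theta(s,x)=\frac1{\sigma\sqrt{2\pi}}\int_{\mathbb R}e^{-(x-z)^2/(2\sigma^2)}\,\theta(t_0-s,z)\,dz,\qquad Y=-2\nu(\log\Theta)_x. \tag{3.1}$$

By the Hopf–Cole formula, $Y(s,\cdot)$ is the state obtained at time $t_0$ if the control is switched off at time $t_0-s$. The function $Y$ is smooth on $[0,\infty)\times\mathbb T$ and odd in $x$. Moreover, $Y(0)=y(t_0)$ and $Y(s)=0$ for $s\ge t_0$.

Let $\langle F\rangle=\langle F\rangle_{s,x}$ be the mean of $F=F(z)$ with respect to the probability density proportional to the integrand in (3.1). With $m=\langle z\rangle$ we have

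$$m=x-sY,\qquad \partial_x\langle F\rangle=\sigma^{-2}\langle(z-m)F\rangle. \tag{3.2}$$

Inside the brackets $G_k$ is evaluated at time $t_0-s$. We introduce

$$\rho=1-sY_x=\sigma^{-2}\langle(z-m)^2\rangle>0,\qquad q=\partial_x\langle G_2\rangle .$$

**Proposition 3.2.** *The function $q$ is non-negative and even in $x$, and*

$$Y_s^2\le\rho\,q,\qquad \int_\Omega q(s,x)\,dx=\|u(t_0-s)\|_H^2. \tag{3.3}$$

*In particular,*

$$2pY_s-sp^2Y_x\ge-q-p^2\quad\text{for all }p\in\mathbb R. \tag{3.4}$$

*Proof.* The equation for $\theta$ gives $2\nu(\log\Theta)_s=\langle G_1\rangle$. Hence,

$$Y_s=-\partial_x\langle G_1\rangle=-\sigma^{-2}\big\langle(z-m)(G_1-G_1(m))\big\rangle. \tag{3.5}$$

The Cauchy–Schwarz inequality on the interval between $m$ and $z$ yields

$$\big\langle(G_1-G_1(m))^2\big\rangle\le\big\langle(z-m)(G_2-G_2(m))\big\rangle=\sigma^2q. \tag{3.6}$$

Thus $q\ge0$, and $Y_s^2\le\rho q$ follows from (3.5). Since $\theta$ is even and $G_2$ is odd, $q$ is even. By periodicity of $\theta$,

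$$\int_{-1}^1q\,dx=\langle G_2(z+2)-G_2(z)\rangle_{s,-1}=2\|u(t_0-s)\|_H^2 .$$

Finally, the left-hand side of (3.4) equals $2pY_s+\rho p^2-p^2$, and $2pY_s+\rho p^2\ge-Y_s^2/\rho$. □

## 4. Exponential integrability

For $0\le\alpha<\beta$ we set

$$\mu(\alpha)=\sup_{s\ge0}\big|\{x\in\Omega:Y(s,x)>\alpha\}\big|,\qquad c(\alpha,\beta)=\int_0^\infty\!\!\int_\Omega \mathbf 1_{\{\alpha<Y<\beta\}}\,q\,dx\,ds .$$

By (3.3) we have $c(0,\alpha)+c(\alpha,\beta)\le1$. Suppose that $Y(s,x)>\alpha$ with $s>0$ and $x\in\Omega$. Since $Y_x<1/s$ and $Y(s,0)=0$, the function $Y(s)$ exceeds $\alpha$ on a subinterval of $\Omega$ of length $s(Y(s,x)-\alpha)$. Therefore,

$$(Y(s,x)-\alpha)_+\le\mu(\alpha)/s\le1/s\quad\text{in }\Omega. \tag{4.1}$$

The next lemma plays the role of the capacitary inequalities for truncated Sobolev functions, cf. [14].

**Lemma 4.1.** *If $0\le\alpha<\beta$ and $\mu(\beta)>0$, then*

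$$\frac23(\beta-\alpha)^3\le c(\alpha,\beta)\Big(3+\log\frac{\mu(\alpha)}{\mu(\beta)}\Big)^2 .$$

*Proof.* Choose $s_0$ such that $E=\{x\in\Omega:Y(s_0,x)>\beta\}$ has positive measure, and let $a>0$. Let $v(\tau,x)$ be the entropy solution of $v_\tau=(v^2/2)_x$ on $\mathbb R$ with $v(0)=a^2|E|^{-1}\mathbf 1_E$. We use three classical facts [6]: $0\le v\le a^2/|E|$, $\int v\,dx=a^2$, and Oleinik's inequality $v_x\ge-1/\tau$. The last one implies $P(x):=\int_x^\infty v\ge\tau v(\tau,x)^2/2$. Consequently,

$$\int_{\mathbb R}v^2\,dx\le\sqrt{2/\tau}\int_{\mathbb R}P^{1/2}v\,dx=\frac23\sqrt{2/\tau}\;a^3 .$$

For $s\ge s_0$ put $p(s,x)=v((s^2-s_0^2)/2,x)$. Then $2p_s=s(p^2)_x$ in the weak sense, and

$$\int_{\mathbb R}p(s)^2\,dx\le\min\Big\{\frac{a^4}{|E|},\ \frac{4a^3}{3(s-s_0)}\Big\}. \tag{4.2}$$

Let $Z=\min\{(Y-\alpha)_+,\beta-\alpha\}$ for $x\in\Omega$ and $Z=0$ otherwise. This is a Lipschitz function. From (3.4) we get

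$$\frac d{ds}\int_{\mathbb R}2pZ\,dx=\int_{\mathbb R}(2pZ_s-sp^2Z_x)\,dx\ge-\int_\Omega\mathbf 1_{\{\alpha<Y<\beta\}}\,q\,dx-\int_{\mathbb R}p^2\,dx .$$

We integrate from $s_0$ to $s_1=s_0+\mu(\alpha)/a$. By (4.1), $Z(s_1)\le a$. We use the first bound in (4.2) for $s-s_0<|E|/a$ and the second one afterwards. This gives

$$2a^2(\beta-\alpha)\le c(\alpha,\beta)+3a^3+\frac43a^3\log\frac{\mu(\alpha)}{|E|}\le c(\alpha,\beta)+\frac43a^3\lambda,$$

where $\lambda=3+\log(\mu(\alpha)/|E|)$. Take $a=(\beta-\alpha)/\lambda$ and let $|E|$ tend to $\mu(\beta)$. □

*Proof of (2.2).* We adapt the level set argument of Garsia and Adams [1]. For $k=\gamma\beta^{3/2}$ define $F(k)=3-\log\mu(\beta)-k$, with the value $+\infty$ if $\mu(\beta)=0$. Whenever $F(k)$ is finite, Lemma 4.1 with $\alpha=0$ yields

$$k^2\le c(0,\beta)\,(k+F(k))^2. \tag{4.3}$$

In particular, $F\ge0$.

Let $\lambda\ge0$ and $\Lambda=\lambda+3$. Suppose that $j=\gamma\alpha^{3/2}\ge54\Lambda$ and $k=j+d$, with $d\ge\Lambda$, both belong to $\{F\le\lambda\}$. By (4.3), $c(0,\alpha)\ge j^2/(j+\Lambda)^2\ge1-2\Lambda/j$. Hence $c(\alpha,\beta)\le2\Lambda/j$, and Lemma 4.1 gives

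$$\frac{8d^3}{27k}\le(k^{2/3}-j^{2/3})^3\le\frac{2\Lambda}{j}\big(3+d+F(k)-F(j)\big)^2\le\frac{8\Lambda d^2}{j}.$$

It follows that $d\le27\Lambda(1+d/j)\le27\Lambda+d/2$, that is, $d\le54\Lambda$. Thus the set $\{F\le\lambda\}$ has measure at most $108(\lambda+3)$, and

$$\int_\Omega e^{\gamma y(t_0)_+^{3/2}}dx\le1+e^3\int_0^\infty e^{-F(k)}\,dk\le1+108e^3\int_0^\infty(\lambda+3)e^{-\lambda}\,d\lambda .$$

The negative part is treated by symmetry. □

**Corollary 4.2.** *For $\nu\le1$ we have $\|y\|_{C(\overline Q)}\le1+(3/2)^{1/3}(L+C)^{2/3}$ with an absolute constant $C$.*

*Proof.* Let $A=y(t,x)>1$ with $x\in\Omega$. By Lemma 3.1, $y(t)\ge A-1$ on $[x-\nu,x]$. This interval lies in $\Omega$, since $y(t,0)=0$. Now (2.2) implies $\nu\exp(\gamma(A-1)^{3/2})\le C$. □

This is the upper bound in (2.3).

## 5. The enstrophy

In this section we prove the upper bound in (2.4). All error terms $o(1)$ refer to $\nu\to0$ and are uniform in $T$, $t_0$ and $u$. We write

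$$w=-y_x(t_0),\qquad \bar q(x)=\int_0^\infty q(s,x)\,ds,$$

so that $\nu\int_{\mathbb T}w_-^2\le1$ and $\int_{\mathbb T}\bar q\le2$.

A viscous shock of height $J$ satisfies $\nu\int y_x^2=J^3/12$. This suggests estimating the cubes of the decrements of the state first.

**Proposition 5.1.** *Let $I_j$ be pairwise disjoint open arcs of $\mathbb T$ with $J_j=\int_{I_j}w\,dx>0$. Then $\sum_jJ_j^3\le(12+o(1))L^2$, uniformly with respect to the arcs.*

*Proof.* We may assume that the family is finite. Put $a_j=J_j/(2L)$. By Corollary 4.2, $a_j\le1$ for small $\nu$. Define

$$P_j(s,x)=\Big(a_j^2-\frac{\operatorname{dist}(x,I_j)^2}{r_j(s)^2}\Big)_+,\qquad r_j(s)^2=s^2+\frac{\nu^2}{a_j^2},\qquad P=\max_jP_j .$$

Each $P_j$ is a Lipschitz function satisfying $2\partial_sP_j=s(\partial_xP_j)^2$ almost everywhere. The same is therefore true for $P$. By (3.4),

$$\frac d{ds}\int_{\mathbb T}(-2PY_x)\,dx=\int_{\mathbb T}(2P_xY_s-sP_x^2Y_x)\,dx\ge-\int_{\mathbb T}(q+P_x^2)\,dx .$$

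Distances in $\mathbb T$ are at most 1, so that

$$\int_{\mathbb T}P_x^2\,dx\le\sum_j\int_{\mathbb T}(\partial_xP_j)^2\,dx\le\frac83\sum_j\min\{a_j^3/r_j,\ r_j^{-4}\}.$$

We integrate in $s$, splitting the $j$-th integral at $\nu/a_j$ and $1/a_j$. Since $Y(t_0)=0$, we find

$$2\int_{\mathbb T}P(0)\,w\,dx\le2+\frac83\Big(L+\frac43\Big)\sum_ja_j^3. \tag{5.1}$$

The function $D=P(0)-\sum_ja_j^2\mathbf 1_{I_j}$ satisfies $0\le D\le\max_ja_j^2\mathbf 1_{\{0<\operatorname{dist}(\cdot,I_j)<\nu\}}$ almost everywhere. Hence $\int D^2\le2\nu\sum_ja_j^3$, and Lemma 3.1 gives

$$\int_{\mathbb T}P(0)\,w\,dx\ge\sum_ja_j^2J_j-\int_{\mathbb T}Dw_-\,dx\ge\sum_ja_j^2J_j-\Big(2\sum_ja_j^3\Big)^{1/2}.$$

For $X=L^{-2}\sum_jJ_j^3$ we infer from (5.1) that $\big(\frac16-\frac4{9L}\big)X\le2+\sqrt{X/L}$. The claim follows. □

To compare the state with a shock we need three local inequalities. They are proved in Appendix A.

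**Lemma 5.2.** *Let $s,r>0$, $x\in\mathbb R$ and $\sigma=\sqrt{2\nu s}$.*

a) *For every Lipschitz function $\chi$ with compact support in $\mathbb R$,*

$$\Big(\int\chi^2\rho(s)\Big)^{1/2}\le\Big(\int\chi^2(1+sw_+)\Big)^{1/2}+2s^{3/2}\Big(\int\chi_x^2\,\bar q\Big)^{1/2}.$$

b) *With $B=\sigma^{-1}\int_{x-\sigma}^{x+\sigma}\rho(s)$ we have $Y_{sx}(s,x)^2\le24\,e^B\sigma^{-2}q(s,x)$.*

c) *With $A_-=\int_{x-r}^x\rho(s)$ and $A_+=\int_x^{x+r}\rho(s)$ we have*

$$\sigma^2\rho(s,x)\le(A_-+\sigma^2/r)(A_++\sigma^2/r).$$

Fix $K\ge100$ and put $\omega=\nu w^2+L(\bar q+\nu w_-^2)$. At a point with $w(x)>1$ we introduce the length $\ell(x)=\sqrt{\nu/w(x)}$ and the height $h(x)=\sqrt{\nu w(x)}$. We call such a point *regular* if

$$\bar q(x)\le L^{-3/2}\,\nu w(x)^2\qquad\text{and}\qquad\int_{x-3K\ell(x)}^{x+3K\ell(x)}\omega\le K^2h(x)^3. \tag{5.2}$$

We take $\nu$ so small that $6K\sqrt\nu<1$. Then these intervals can be regarded as arcs of $\mathbb T$.

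**Lemma 5.3.** *There is $\nu_K>0$, depending only on $K$, with the following property. Let $\nu\le\nu_K$, let $u$ vanish for $t\ge t_0-\nu^2$, and let $x$ be regular. Put $\ell=\ell(x)$, $D_-=\int_{x-K\ell}^xw_+$, $D_+=\int_x^{x+K\ell}w_+$ and $D=D_-+D_+$. Then*

$$2\nu w(x)\le D_-D_++\frac{5D^2}K,\qquad\int_{x-K\ell}^{x+K\ell}w_-\le\frac DK. \tag{5.3}$$

*Proof.* We move $x$ to the origin and measure lengths, $s$, $Y$ and $q$ in the units $\ell$, $\ell/h$, $h$ and $h^4/\ell^2$, respectively. Lemma 5.2 and (5.3) keep their form, with $\nu$ replaced by $\nu/(h\ell)=1$. The number $L$ keeps its value. In the new variables,

$$w(0)=1,\qquad\bar q(0)\le L^{-3/2},\qquad\int_{-3K}^{3K}w^2\le K^2,\qquad\int_{-3K}^{3K}(\bar q+w_-^2)\le\frac{K^2}L, \tag{5.4}$$

and $q(s)=0$ for $s\le e^{-2L}$. Let $s_1=K^2/2$, and let $C_K$ denote constants depending only on $K$.

For $s\le s_1$ we have $\sigma=\sqrt{2s}\le K$. Apply Lemma 5.2 a) to the piecewise linear function that equals 1 on $[-\sigma,\sigma]$ and vanishes outside $[-2\sigma,2\sigma]$. By (5.4),

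$$\Big(\int_{-\sigma}^\sigma\rho(s)\Big)^{1/2}\le(4\sigma+K\sigma^{5/2})^{1/2}+K\sigma^2\le C_K\sqrt\sigma .$$

Thus part b) gives $|Y_{sx}(s,0)|\le C_K\sqrt{q(s,0)/s}$. It follows that

$$|Y_x(s_1,0)+1|\le C_K\big(\bar q(0)\,(2L+\log s_1)\big)^{1/2}\le C_KL^{-1/4}.$$

For large $L$ we conclude that $\rho(s_1,0)/s_1=2/K^2-Y_x(s_1,0)\ge1$.

Next let $\chi$ be piecewise linear, equal to 1 on $[0,K]$ and zero outside $[-K^{-4},K+K^{-4}]$. By (5.4), each of the two transition intervals contributes at most $1/K$ to the integral of $w_+$. Part a) yields

$$\Big(\frac1{s_1}\int_0^K\rho(s_1)\Big)^{1/2}\le\Big(D_++\frac6K\Big)^{1/2}+C_KL^{-1/2}.$$

Since $D_+\le K^{3/2}$, we obtain $s_1^{-1}\int_0^K\rho(s_1)\le D_++7/K$ for large $L$. The same argument applies on $[-K,0]$. Now part c) with $r=K$, divided by $s_1^2$, shows that

$$2\le(D_-+9/K)(D_++9/K).$$

In particular $D\ge2\sqrt2-18/K\ge2$, and therefore $9D/K+81/K^2\le5D^2/K$. This is the first assertion. The second one follows for large $L$ from $\int_{-K}^Kw_-\le K\sqrt{2K/L}$ and $D\ge2$. □

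*Proof of the upper bound in (2.4).* Since $w$ is even, we have to show that

$$\mathcal E:=\nu\int_{\mathbb T}w^2\,dx\le(1+o(1))L^2. \tag{5.5}$$

In steps (i) and (ii) we suppose that $u$ vanishes for $t\ge t_0-\nu^2$.

(i) *Points that are not regular.* The set $\{w\le1\}$ contributes at most $1+2\nu$ to $\mathcal E$. The points violating the first inequality in (5.2) contribute at most $2L^{3/2}$.

Let $S$ be the set of points with $w>1$ that violate the second inequality, and let $S_n=\{x\in S:2^n\le\ell(x)<2^{n+1}\}$. Only finitely many $S_n$ are non-empty. We go through them in increasing order of $n$. In each we select a maximal family of points whose arcs of radius $3K\ell$ are disjoint from each other and from those selected before.

Denote the selected points by $x_i\in S_{n_i}$. Every $x\in S_n$ has distance at most $12K2^n$ from some $x_i$ with $n_i\le n$. Since $\nu w^2=\nu^3\ell^{-4}$ and $h=\nu/\ell$, we get

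$$\int_S\nu w^2\le\sum_i\sum_{n\ge n_i}24K\nu^32^{-3n}\le CK\sum_ih(x_i)^3\le\frac CK\int_{\mathbb T}\omega\le\frac CK(\mathcal E+3L)$$

with an absolute constant $C$.

(ii) *Regular points.* Let $I_j$ be the components of the union of the arcs $(x-K\ell(x),x+K\ell(x))$ over all regular $x$, and let $M_j=\int_{I_j}w_+$. Every compact subset of $I_j$ is covered by finitely many of these arcs in such a way that no point lies in more than two of them. Hence (5.3) implies

$$\int_{I_j}w_-\le\frac{2M_j}K,\qquad J_j:=\int_{I_j}w\ge\Big(1-\frac2K\Big)M_j>0 .$$

In particular $I_j\ne\mathbb T$, so $I_j$ is an arc. Let $d(x)$ be the integral of $w_+$ from its left end point to $x$. At regular points of $I_j$ we infer from (5.3) that

$$\nu w^2\le\frac12\Big(d\,(M_j-d)+\frac{5M_j^2}K\Big)d' .$$

The right-hand side is non-negative on $I_j$, and its integral is $(\frac1{12}+\frac5{2K})M_j^3$. Together with (i) and Proposition 5.1 we arrive at

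$$\mathcal E\le1+2\nu+2L^{3/2}+\frac CK(\mathcal E+3L)+\frac{1+30/K}{(1-2/K)^3}\,(1+o(1))L^2 .$$

Letting first $\nu\to0$ and then $K\to\infty$ gives (5.5).

(iii) *General controls.* We use the identity

$$\nu\int v_x(t_0)^2\,dx+\int_0^{t_0}\!\!\int(v_t^2+\nu^2v_{xx}^2)\,dx\,dt=\int_0^{t_0}\!\!\int(v_t-\nu v_{xx})^2\,dx\,dt \tag{5.6}$$

for smooth periodic $v$ with $v(0)=0$. Let $\mathcal E^*$ be the supremum of $\mathcal E$ over all smooth $u\in B_1$ and $t_0\le T$. It is finite by (5.6) with $v=y$, Corollary 4.2 and Gronwall's inequality.

Let $\tilde y$ be the state for the control $\zeta(t)u$. Here $\zeta$ is smooth, $0\le\zeta\le1$, $\zeta=1$ for $t\le t_0-2\nu^2$ and $\zeta=0$ for $t\ge t_0-\nu^2$. Then $v=y-\tilde y$ vanishes for $t\le t_0-2\nu^2$ and satisfies $v_t-\nu v_{xx}=(1-\zeta)u-yy_x+\tilde y\tilde y_x$. By (5.6) and Corollary 4.2,

$$\sqrt\nu\,\|v_x(t_0)\|_{L^2(\mathbb T)}\le\sqrt2+CL^{2/3}\sqrt{\nu\,\mathcal E^*}.$$

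Since (5.5) holds for $\tilde y$, we obtain $\sqrt{\mathcal E^*}\le(1+o(1))L+o(1)\sqrt{\mathcal E^*}$. This completes the proof. □

## 6. Examples

The following three examples prove all lower bounds. As before, $N=1$. In the first two, $T\ge T_0$ and $\nu$ is sufficiently small.

**Example 1.** We construct one family of controls showing that $\gamma$ and the constants in (2.3) and (2.4) are optimal. The idea is that a bump of height $a$ can be raised with $\|u\|^2$ of the order $a^3$, whatever its width. By Galilean invariance, a narrower bump can be raised on top of it at the same price. This can be repeated about $L$ times before the viscosity interferes. We use a continuous version of this procedure.

(i) *The profile.* Fix $0<\varepsilon<1/2$ and define the Lipschitz function

$$F(Z)=\min\big\{1/\varepsilon,\ \max\{\varepsilon,\,|1-1/Z|\}\big\},\qquad F(0)=1/\varepsilon .$$

Let $Z(\xi)$ solve $Z'=F(Z)$, $Z(0)=0$, and put $\Psi(\xi)=Z(\xi)-\xi$. We have $\varepsilon|\xi|\le|Z|\le|\xi|/\varepsilon$. For $Z\notin[-1,2]$ it holds that $F=1-1/Z$ and $d\Psi/dZ=-1/(Z-1)$. Hence $\Psi''\in L^2(\mathbb R)\cap L^\infty(\mathbb R)$, and

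$$|\Psi(\xi)+\log(1+|\xi|)|\le C_\varepsilon\quad\text{on }\mathbb R \tag{6.1}$$

for some constant $C_\varepsilon$.

The function $g(Z)=1-Z+ZF(Z)$ vanishes outside $[-1,2]$. Where $F=|1-1/Z|$, we have $g^2/F=4Z(1-Z)$ for $0<Z<1$ and $g=0$ otherwise. At the remaining points of $[-1,2]$, either $F=1/\varepsilon$ and $|g|\le4$, or $F=\varepsilon$ and $|g|\le4\varepsilon$. Therefore,

$$\int_{\mathbb R}g(Z(\xi))^2\,d\xi=\int_{-1}^2\frac{g^2}F\,dZ\le\frac23+48\varepsilon. \tag{6.2}$$

(ii) *The control.* We set

$$a=\big((\tfrac23+49\varepsilon)L\big)^{-1/3},\qquad A=aL,\qquad\delta=\nu L^2,\qquad s=T_0-t .$$

Let $X(t)$ be given by $X'=a(\log(T_0/s)-C_\varepsilon)$ and $X(T_0)=1$. For $\delta\le s\le T_0$ define

$$\xi=\frac{x-X(t)}{as},\qquad\underline y=X'(t)+a\Psi(\xi),\qquad u=\frac as\,|g(Z(\xi))|+\frac\nu{as^2}\,|\Psi''(\xi)| ,$$

and let $u=0$ for $t>T_0-\delta$. A direct calculation gives

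$$\underline y_t+\underline y\,\underline y_x-\nu\underline y_{xx}=\frac as\,g(Z(\xi))-\frac\nu{as^2}\Psi''(\xi)\le u. \tag{6.3}$$

From (6.2) and $\log(T_0/\delta)\le L$ we obtain, for small $\nu$,

$$\|u\|_{L^2(Q)}\le\big((\tfrac23+48\varepsilon)a^3L\big)^{1/2}+\frac{\nu\,\|\Psi''\|_{L^2(\mathbb R)}}{\delta\sqrt a}\le1 .$$

Furthermore, $|X-1|\le as(\log(T_0/s)+1+C_\varepsilon)$, and (6.1) implies

$$-2aC_\varepsilon\le\underline y-a\log\frac{aT_0}{as+|x-X|}\le0 .$$

Since $a\to0$, it follows that $\underline y\le0$ for $t=0$ and for $x=0$, that $\underline y\le A$, and that

$$\underline y\ge(1-o(1))A\quad\text{for }\delta\le s\le2\delta,\ \ 1-\delta\le x\le1. \tag{6.4}$$

(iii) *Comparison with the state.* The function $\underline y$ violates the boundary condition at $x=1$. We show that this has little effect. Since $u\ge0$, we have $y\ge0$. With $d=(\underline y-y)_+$ and $\bar y=(\underline y+y)/2$ this gives $d\le A$ and $\bar yd\ge d^2/2$.

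Let $\psi_0$ vanish on $(-\infty,0]$, equal 1 on $[1,\infty)$, and satisfy $\psi_0'(r)=30r^2(1-r)^2$ in between. Put $\psi=\psi_0(r)$ with $r=(1-x)/\sqrt{\nu s}$. We subtract (2.1) from (6.3), test with $\psi\min\{d/\eta,1\}\in V$ and let $\eta\downarrow0$. The result is

$$\frac d{dt}\int_\Omega\psi d\,dx\le\int_\Omega\big((\psi_t+\nu\psi_{xx})\,d+\psi_x\bar yd\big)\,dx\le\int_\Omega\Big(\frac{r\psi_0'/2+\psi_0''}{s}\,d-\frac{\psi_0'}{2\sqrt{\nu s}}\,d^2\Big)dx .$$

Maximizing the integrand with respect to $d$, we bound the right-hand side by

$$\frac\nu{2s}\int_0^1\frac{(r\psi_0'/2+\psi_0'')^2}{\psi_0'}\,dr=\frac{C\nu}s .$$

For $\delta\le s\le2\delta$ we conclude that $\int_\Omega d\,dx\le C\nu L+A\sqrt{2\nu\delta}=o(A\delta)$. By (6.4),

$$\frac1\delta\int_{1-\delta}^1y(t,x)\,dx\ge(1-o(1))A\quad\text{for }\delta\le s\le2\delta,\qquad\text{where }A^3=\frac{L^2}{2/3+49\varepsilon}. \tag{6.5}$$

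(iv) *The lower bounds.* Since $\varepsilon$ is arbitrary, (6.5) completes the proof of (2.3).

Let $\gamma'>\gamma$ and choose $\varepsilon$ with $\frac23+49\varepsilon<\gamma'^2$. At the times in (6.5), Jensen's inequality gives

$$\int_\Omega e^{\gamma'y^{3/2}}dx\ge e^{-L}\exp\big((1-o(1))\,\gamma'(\tfrac23+49\varepsilon)^{-1/2}L\big)\to\infty .$$

This completes the proof of Theorem 2.1.

For the enstrophy we multiply (2.1) by $\chi y$, where $\chi=(x-1+\delta)_+/\delta$. Since $uy\ge0$ and $\int\chi_xyy_x\,dx=-y(t,1-\delta)^2/(2\delta)\le0$, we find

$$\nu\int_\Omega\chi y_x^2\,dx\ge\frac1{3\delta}\int_{1-\delta}^1y^3\,dx-\frac12\frac d{dt}\int_\Omega\chi y^2\,dx .$$

We average over $\delta\le s\le2\delta$ and use (6.5) and Jensen's inequality. This yields

$$\nu\|y\|^2_{C([0,T];V)}\ge(1-o(1))\frac{A^3}3-\frac14\|y\|^2_{C(\overline Q)} .$$

The last term is $O(L^{4/3})$ by Corollary 4.2. Letting $\varepsilon\to0$ completes the proof of (2.4).

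**Example 2.** The order in (2.6) is attained by a constant control. Let $u=k=T_0^{-1/2}$ for $t\le T_0$ and $u=0$ afterwards. Then $0\le y\le kt$, and the boundary flux $\Phi(t)=-\nu\int_0^ty_x(\tau,1)\,d\tau$ is non-decreasing. Let $M(t)=\int_\Omega xy\,dx$, so that $M(t)\le kt/2$. Multiplying (2.1) by $x$, we get for $t\le T_0$

$$\Phi(t)=\frac{kt}2-M(t)+\frac12\int_0^t\!\!\int_\Omega y^2\ge\frac{kt}2-M(t)+\frac32\int_0^tM^2 .$$

If $\Phi(T_0)\le kT_0/8$, then $M\ge kT_0/8$ on $[T_0/2,T_0]$, and the last integral is bounded from below. In any case $\Phi(T_0)\ge c_1>0$, with $c_1$ depending only on $T_0$.

For $0<r\le1$ we have $|y_x(t,1)|\le kT_0/r+\sqrt r\,\|y_{xx}(t)\|_H$. The choice $r=2kT_0^2\nu/c_1$ leads to

$$c_1/2\le\nu\sqrt{rT_0}\;\|y_{xx}\|_{L^2(Q)} .$$

Hence $\nu^2\|y_{xx}\|^2_{L^2(Q)}\ge c/\nu$, which is the last assertion of Theorem 2.3.

**Example 3.** Let $\nu,T>0$ be arbitrary. The function $y=kn^{-1}\sin(nt)\sin(\pi x)$ is the state for a control $u=y_t+O(1/n)$. If $0<k<2/\sqrt T$, then $u\in B_1$ for large $n$. Moreover, $\|y_t\|^2_{L^2(0,T;V')}\to k^2T/(4\pi^2)$ as $n\to\infty$. This proves the lower bound in (2.5).

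## Appendix A. Proof of Lemma 5.2

a) Let $\mathcal M=\max_{0\le s'\le s}\int\chi^2\rho(s')$. For $s'\le s$ an integration by parts gives

$$\int\chi^2\rho(s')=\int\chi^2(1+s'w)+2s'\int_0^{s'}\!\!\int\chi\chi_xY_s .$$

From $Y_s^2\le\rho q$ we infer

$$\mathcal M\le\int\chi^2(1+sw_+)+2s^{3/2}\Big(\int\chi_x^2\,\bar q\Big)^{1/2}\mathcal M^{1/2},$$

which implies the claim.

b) Multiplying the density at $(s,x)$ by $e^{\eta z/\sigma^2}$ and normalizing gives the density at $(s,x+\eta)$. Therefore,

$$\frac d{d\eta}\log\big\langle e^{\eta(z-m)/\sigma^2}\big\rangle_{s,x}=\frac{m(s,x+\eta)-m(s,x)}{\sigma^2}.$$

Since $\partial_xm=\rho$, the right-hand side has modulus at most $B/\sigma$ for $|\eta|\le\sigma$. It follows that $\langle\cosh((z-m)/\sigma)\rangle\le e^B$, and hence $\langle(z-m)^4\rangle\le24e^B\sigma^4$. Differentiating (3.5) by means of (3.2), we obtain

$$Y_{sx}=-\sigma^{-4}\big\langle\big((z-m)^2-\sigma^2\rho\big)\big(G_1-G_1(m)\big)\big\rangle .$$

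The Cauchy–Schwarz inequality and (3.6) give $Y_{sx}^2\le\sigma^{-6}\langle(z-m)^4\rangle\,q$, and the claim follows.

c) We use the variation diminishing property of the exponential kernel [12], and include the short argument. The variable $s$ is suppressed. Choose $x_1\in(x-r,x)$ and $x_2\in(x,x+r)$ with $\rho(x_1)=A_-/r$ and $\rho(x_2)=A_+/r$. The polynomial

$$\Pi(z)=(z-m(x_1))(z-m(x_2))-\sigma^2\max(A_-,A_+)/r$$

has two zeros $z_1<z_2$, and $\langle\Pi\rangle_{x_i}\le0$ for $i=1,2$.

Let $R(z)$ be the quotient of the densities at $x_2$ and $x_1$. It is an increasing exponential function. The quotient of the densities at $x$ and $x_1$ is $cR^\vartheta$ with $c>0$ and $0<\vartheta<1$. Let $\alpha+\beta R$ be the secant of this concave function of $R$ through $R(z_1)$ and $R(z_2)$. Then $\alpha,\beta\ge0$, and $\Pi\cdot(cR^\vartheta-\alpha-\beta R)\le0$ everywhere. Consequently,

$$\langle\Pi\rangle_x\le\alpha\langle\Pi\rangle_{x_1}+\beta\langle\Pi\rangle_{x_2}\le0 .$$

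This means that

$$\sigma^2\rho(x)\le(m(x)-m(x_1))(m(x_2)-m(x))+\sigma^2\max(A_-,A_+)/r .$$

The two factors are positive and bounded by $A_-$ and $A_+$, which proves c). □

## Appendix B. Proof of the upper bounds in Theorem 2.3

The bound in (2.5) is elementary; see [8] for related $L^4$-estimates. We multiply (2.1) by $3(1-x)y_+^2$ and integrate over $Q$. The time derivative and the viscous term give non-negative contributions, so that

$$\frac34\int_Qy_+^4\le3\int_Q|u|\,y_+^2 .$$

Adding the corresponding inequality for $y_-$, we get $\|y^2\|_{L^2(Q)}\le4$. Hence $y_t-\nu y_{xx}=u-(y^2/2)_x$ has norm at most 3 in $L^2(0,T;V')$. The square of this norm equals

$$\|y_t\|^2_{L^2(0,T;V')}+\nu^2\|y\|^2_{L^2(0,T;V)}+\nu\|y(T)\|_H^2 ,$$

and (2.5) follows.

For (2.6) we need a bound in $L^6(Q)$ that is independent of $T$ and $\nu$. Put $\kappa(t_0)=\int_{t_0-1}^{t_0}\|u(t)\|_H^2\,dt\le1$. By (4.1), $Y(s,x)>1$ is possible only for $s<1$, so that $c(1,\beta)\le\kappa(t_0)$. Lemma 4.1 and the symmetry yield

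$$\big|\{x\in\Omega:|y(t_0,x)|>1+r\}\big|\le2e^3\exp\big(-\gamma r^{3/2}/\sqrt{\kappa(t_0)}\big)\quad\text{for }r>0,$$

where the right-hand side is read as zero if $\kappa(t_0)=0$. It follows that

$$\int_\Omega(|y(t_0)|-1)_+^6\,dx\le C\kappa(t_0)^2\le C\kappa(t_0).$$

We have $\int_0^T\kappa\le1$ and $y^6\le4y^4+64(|y|-1)_+^6$. Hence $\|y\|_{L^6(Q)}\le C$. Multiplication of (2.1) by $y^3$ now gives

$$3\nu\,\|yy_x\|^2_{L^2(Q)}\le\int_Quy^3\le C .$$

Thus (2.6) follows from (5.6) with $v=y$. □

## Appendix C. Proof of Corollary 2.4

Let $v$ solve the heat equation with homogeneous Dirichlet conditions and $v(0)=y_0$. Then $\eta(t)=(1-2t/T)v(t)$ belongs to $\mathcal W(0,T/2)$ and joins $y_0$ to $0$. Both $\eta$ and its time reversal solve the Burgers equation with a square integrable right-hand side that does not depend on $u$.

For the upper bounds we extend $y$ to $(-T/2,0)$ by $\eta(-t)$. The extended state starts from zero, and its right-hand side has norm at most $\|b\|_{L^\infty(Q)}N+C$.

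For the lower bounds, where $b=1$, we choose $u$ on $(0,T/2)$ such that $y=\eta$ there. On $(T/2,T)$ every right-hand side of norm at most $N-C$ can then be realized with $u\in B_N$.

In both cases Theorems 2.2 and 2.3 apply, and $L=(\frac23+o(1))\log N$. This gives the stated constants and exponents. □

## References

[1] D. R. Adams. A sharp inequality of J. Moser for higher order derivatives. *Ann. of Math.*, 128:385–398, 1988.

[2] D. Albritton and N. De Nitti. Sharp bounds on enstrophy growth for viscous scalar conservation laws. *Nonlinearity*, 36:7142–7148, 2023.

[3] D. Ayala and B. Protas. On maximum enstrophy growth in a hydrodynamic system. *Physica D*, 240:1553–1563, 2011.

[4] J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numer. Math.*, 84:375–393, 2000.

[5] A. Biryuk. Spectral properties of solutions of the Burgers equation with small dissipation. *Funct. Anal. Appl.*, 35:1–12, 2001.

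[6] C. M. Dafermos. *Hyperbolic Conservation Laws in Continuum Physics*. Fourth edition, Springer, 2016.

[7] F. C. De Vecchi, J. Janák, and E. Priola. Exponential integrability of the solution to the stochastic Burgers equation driven by white noise. arXiv:2605.03182, 2026.

[8] L. Giacomelli and F. Otto. New bounds for the Kuramoto–Sivashinsky equation. *Comm. Pure Appl. Math.*, 58:297–318, 2005.

[9] M. Goldman, M. Josien, and F. Otto. New bounds for the inhomogenous Burgers and the Kuramoto–Sivashinsky equations. *Comm. Partial Differential Equations*, 40:2237–2265, 2015.

[10] F. Golse and B. Perthame. Optimal regularizing effect for scalar conservation laws. *Rev. Mat. Iberoam.*, 29:1477–1504, 2013.

[11] E. Hopf. The partial differential equation $u_t+uu_x=\mu u_{xx}$. *Comm. Pure Appl. Math.*, 3:201–230, 1950.

[12] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

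[13] L. Lu and C. R. Doering. Limits on enstrophy growth for solutions of the three-dimensional Navier–Stokes equations. *Indiana Univ. Math. J.*, 57:2693–2727, 2008.

[14] V. G. Maz'ya. *Sobolev Spaces*. Springer, 1985.

[15] J. Moser. A sharp form of an inequality by N. Trudinger. *Indiana Univ. Math. J.*, 20:1077–1092, 1971.

[16] F. Otto. Optimal bounds on the Kuramoto–Sivashinsky equation. *J. Funct. Anal.*, 257:2188–2245, 2009.

[17] D. Pelinovsky. Enstrophy growth in the viscous Burgers equation. arXiv:1202.2071, 2012.

[18] B. Protas. Extreme flows: where physics meets mathematically rigorous bounds. arXiv:2608.04859, 2026.

[19] F. Tröltzsch and S. Volkwein. The SQP method for control constrained optimal control of the Burgers equation. Special Research Center F 003 Optimization and Control, Report No. 202, Graz, 2000. Version of January 19, 2001.

[20] S. Volkwein. Distributed control problems for the Burgers equation. *Comput. Optim. Appl.*, 18:115–140, 2001.
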